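# A Short Primal Analysis of Regularized Online Resource Allocation in Two-Tier Cloud Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Jiao, Tulino, Llorca, Jin, and Sala proposed a regularized online algorithm for allocating cloud and network resources under reconfiguration costs. For nonnegative prices and integer workloads and capacities, their main theorem states that it returns a feasible solution of cost at most $r=1+|\mathcal I|(C(\varepsilon)+B(\varepsilon'))$ times the offline optimum. Under the same assumptions, we give a short proof of the cost bound on every run whose output is feasible, with the sum $C(\varepsilon)+B(\varepsilon')$ improved to a maximum. The proof uses no relaxed offline program, dual program, or Lagrange multiplier. It evaluates one first-order inequality at the offline optimum and at a perturbed copy of the online decision. The restriction to feasible runs is necessary: a two-cloud example shows that the feasibility assertion of the theorem is false. We then show that, with explicit capacity constraints and a suitable choice of parameters, the algorithm is always feasible and has a logarithmic competitive ratio that never exceeds $r$.**

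***Index Terms*— Cloud networks, reconfiguration cost, online optimization, regularization, competitive analysis.**

## I. Introduction

In a tiered cloud network, requests enter at edge clouds and travel over links to clouds in the core. The operator pays for the resources it holds in each time slot, pays again whenever it increases them, and must decide without knowing future workloads or prices. Jiao *et al.* [1], building on Buchbinder, Chen, and Naor [2], replace the cost of an increase by a relative entropy and solve one convex program per slot. An analysis of this algorithm faces three difficulties.

First, reconfiguration couples consecutive slots, so optimality within each slot must be turned into a comparison with an entire offline schedule.

Further, many links can grow in the same slot. Their reconfiguration costs must be charged together, since the claimed ratio does not depend on the number of edge clouds.

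Finally, the convex programs do not contain the capacity constraints. They contain covering inequalities that are meant to stand in for them.

The proof in [1] treats the first two difficulties by relaxing the offline problem, dualizing it, fitting a dual solution to the Karush–Kuhn–Tucker (KKT) multipliers, and running separate case analyses for clouds and links. It treats the third by a feasibility lemma. Throughout, we keep its assumptions of nonnegative prices and integer workloads and capacities. Our contributions are the following.

We prove the cost bound of [1, Theorem 1] for the unmodified algorithm, for all parameter values, on every run that produces a solution (Theorem 1). Two telescoping sums settle the first difficulty. One perturbation settles the second, for clouds and links at once, and gives a smaller ratio.

We show that the feasibility lemma, [1, Lemma 1], is false (Proposition 1). The theorem of [1] therefore cannot be proved exactly as printed, and our Theorem 1 covers all runs on which its conclusion can hold.

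We obtain the full conclusion, feasibility together with ratio at most $r$ on every feasible instance, for a corrected algorithm with explicit capacities and prescribed parameters (Theorem 2).

## II. Model Formulation

### A. Models and Notations

**System:** Let $\mathcal I$ be the set of tier-2 clouds, $m=|\mathcal I|$, and let $\mathcal J$ be the set of tier-1 clouds. Cloud $j\in\mathcal J$ receives workload $\lambda_{jt}$ in slot $t\in\{1,\dots,T\}$ and has a link $ij$ to each $i\in\mathcal I_j\subseteq\mathcal I$. Put $\mathcal J_i=\{j: i\in\mathcal I_j\}$, and discard any tier-2 cloud with no link.

**Resources:** A decision $(x,y,s)$ routes workload $s_{ij}$ over link $ij$, and reserves $x_{ij}$ for it at cloud $i$ and $y_{ij}$ on the link. We call tier-2 clouds and links *resources* and use one notation for both. The last column contains the algorithm's parameters $\varepsilon,\varepsilon'>0$.

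| Resource $e$ | Load $u_e$ | Capacity $U_e$ | Operating price $p_{et}$ | Reconfiguration price $w_e$ | Shift $\varepsilon_e$ |
|---|---|---|---|---|---|
| cloud $i$ | $\sum_{j\in\mathcal J_i}x_{ij}$ | $C_i$ | $a_{it}$ | $b_i$ | $\varepsilon$ |
| link $ij$ | $y_{ij}$ | $B_{ij}$ | $c_{ijt}$ | $d_{ij}$ | $\varepsilon'$ |

**Assumptions:** Prices are nonnegative, workloads are nonnegative integers, capacities are positive integers, and the problem below is feasible. These assumptions apply to all our results. In [1], integrality is invoked in the justification of (14g), and by analogy for (15g). Some such normalization is needed, because scaling down workloads, capacities, and shifts together leaves the algorithm's actual ratio unchanged while sending $r$ to $1$.

### B. Problem Formulation

The problem $\mathbf{P_1}$ of [1] asks for one decision per slot satisfying

$$x_{ij}\ge s_{ij},\quad y_{ij}\ge s_{ij},\quad s_{ij}\ge0\qquad\text{for all links } ij,\tag{1a}$$

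$$\sum\nolimits_{i\in\mathcal I_j}s_{ij}\ge\lambda_{jt}\qquad\text{for all } j,\tag{1b}$$

$$u_e\le U_e\qquad\text{for all resources } e.\tag{1c}$$

Write $u_t=(u_{et})_e$ for the load vector in slot $t$, with $u_0=0$. The objective is to minimize $\sum_t(A_t+R_t)$, where

$$A_t=\langle p_t,u_t\rangle,\qquad R_t=\sum\nolimits_e w_e\,[u_{et}-u_{e,t-1}]^+$$

are the allocation and reconfiguration costs, and $[z]^+=\max\{z,0\}$. The minimum is denoted by $OPT$.

## III. Online Algorithm and Competitiveness

### A. Key Idea

The gradient of the regularized objective assigns a marginal price to each resource, and the online decision is a cheapest one at these prices. Let $G_t$ be its total price. There are three steps:

- **Step 1:** Write down the first-order inequality expressing this optimality.
- **Step 2:** Apply it to the offline decision to get $\sum_tA_t\le\sum_tG_t\le OPT$.
- **Step 3:** Apply it to a perturbed online decision to bound $R_t$ by a multiple of $G_t$.

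### B. Algorithm Design

Let $\eta_e=\ln(1+U_e/\varepsilon_e)$. In slot $t$, the algorithm of [1] outputs a minimizer of the problem $\mathbf{P_2^{(t)}}$, whose objective is

$$F_t(u)=\langle p_t,u\rangle+\sum_e\frac{w_e}{\eta_e}\left((u_e+\varepsilon_e)\ln\frac{u_e+\varepsilon_e}{u_{e,t-1}+\varepsilon_e}-u_e\right).\tag{2}$$

Its constraints are (1a), (1b), and, in place of (1c),

$$\sum\nolimits_{k\in\mathcal I\setminus\{i\}}\sum\nolimits_{j\in\mathcal J_k}x_{kj}\ge\sum\nolimits_j\lambda_{jt}-C_i\qquad\text{for all } i,\tag{3a}$$

$$\sum\nolimits_{k\in\mathcal I_j\setminus\{i\}}y_{kj}\ge\lambda_{jt}-B_{ij}\qquad\text{for all links } ij.\tag{3b}$$

We call (1b), (3a), and (3b) the *covering constraints*.

Every decision satisfying (1a)–(1c) is feasible for $\mathbf{P_2^{(t)}}$. Indeed, the clouds together hold at least $\sum_j\lambda_{jt}$, and cloud $i$ holds at most $C_i$, which gives (3a). The same reasoning on the links of $j$ gives (3b). In the other direction, the output of a run is a solution to $\mathbf{P_1}$ exactly when it satisfies (1c).

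### C. Competitive Analysis

As in [1], define

$$C(\varepsilon)=\max_i\,(C_i+\varepsilon)\ln\Big(1+\frac{C_i}{\varepsilon}\Big),\qquad B(\varepsilon')=\max_{ij}\,(B_{ij}+\varepsilon')\ln\Big(1+\frac{B_{ij}}{\varepsilon'}\Big),$$

and $r=1+m\,(C(\varepsilon)+B(\varepsilon'))$. Put $M=\max\{C(\varepsilon),B(\varepsilon')\}=\max_e(U_e+\varepsilon_e)\eta_e$.

**Theorem 1:** *Under the assumptions of Section II, for all $\varepsilon,\varepsilon'>0$, every run of the algorithm that outputs a solution to $\mathbf{P_1}$ has cost at most $(1+mM)\,OPT\le r\cdot OPT$.*

*Proof:* **Step 1.** Let $\phi_e(z)=\ln(1+z/\varepsilon_e)/\eta_e$. This function is increasing and concave, with $\phi_e(0)=0$ and $\phi_e(U_e)=1$. Hence $\phi_{et}:=\phi_e(u_{et})$ lies in $[0,1]$. The gradient $g_t$ of $F_t$ at $u_t$ has entries

$$g_{et}=p_{et}+w_e(\phi_{et}-\phi_{e,t-1}).\tag{4}$$

The feasible load vectors form a convex set on which $u_t$ minimizes $F_t$. Therefore

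$$G_t:=\langle g_t,u_t\rangle\le\langle g_t,v\rangle\quad\text{for the load vector $v$ of every feasible point of }\mathbf{P_2^{(t)}}.\tag{5}$$

**Step 2.** Let $v_t$ be the loads of an offline optimum, with $v_0=0$. We show that

$$\sum\nolimits_tA_t\le\sum\nolimits_tG_t\le\sum\nolimits_t\langle g_t,v_t\rangle\le OPT.\tag{6}$$

The middle inequality is (5). For the other two, fix a resource and omit its index. Since $\phi'>0$, whether the load rises or falls we have

$$u_t(\phi_t-\phi_{t-1})\ge\int_{u_{t-1}}^{u_t}z\,\phi'(z)\,dz.$$

Since $\psi_t:=1-\phi_t$ lies in $[0,1]$, we also have

$$v_t(\phi_t-\phi_{t-1})=\psi_{t-1}v_t-\psi_tv_t\le[v_t-v_{t-1}]^++\psi_{t-1}v_{t-1}-\psi_tv_t.$$

Summing over $t$ and using $u_0=v_0=0$ gives

$$\sum\nolimits_tu_t(\phi_t-\phi_{t-1})\ge0,\qquad\sum\nolimits_tv_t(\phi_t-\phi_{t-1})\le\sum\nolimits_t[v_t-v_{t-1}]^+.$$

Multiply by $w_e$ and sum over resources. By (4), these become the first and last inequalities of (6).

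**Step 3.** Let $E_t^+$ be the set of resources with $u_{et}>u_{e,t-1}$. For such a resource, concavity gives $\phi_{et}-\phi_{e,t-1}\ge(u_{et}-u_{e,t-1})/((u_{et}+\varepsilon_e)\eta_e)$. Since $p_{et}\ge0$, it follows that $g_{et}\ge0$ on $E_t^+$ and

$$R_t\le\sum_{e\in E_t^+}(u_{et}+\varepsilon_e)\,\eta_e\,g_{et}\le M\sum_{e\in E_t^+}g_{et}.\tag{7}$$

Fix a cloud $i$, and let $S$ consist of the members of $E_t^+$ among cloud $i$ and its links. We claim that

$$\sum\nolimits_{e\in S}g_{et}\le G_t.\tag{8}$$

In the online decision for slot $t$, *mark* the following variables:

- every positive $s_{ij}$ with $j\in\mathcal J_i$;
- $y_{ij}$ for every link $ij\in S$;
- one positive $x_{ij}$, if cloud $i$ belongs to $S$.

All marked variables are positive, so we can choose $h>0$ no larger than any of them. Multiply the whole decision by $1+h$, and then subtract $h$ from each marked variable.

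The result is nonnegative. It satisfies (1a), because whenever $x_{ij}$ or $y_{ij}$ is marked, $s_{ij}$ is either marked or zero. Each covering constraint contains at most one marked variable and has an integer right-hand side $\beta$. If $\beta\le0$, the constraint holds by nonnegativity. If $\beta\ge1$, its left-hand side is now at least $(1+h)\beta-h\ge\beta$.

The new decision is thus feasible for $\mathbf{P_2^{(t)}}$, and its load vector is $(1+h)u_t-h\mathbf 1_S$. Substituting this vector into (5) gives (8).

Summing (8) over the $m$ clouds and using (7), we get $R_t\le mM\,G_t$. By (6), the total cost is at most $(1+mM)\,OPT$. □

## IV. Enforcing the Capacities

The proof of the cost bound is complete. This section shows that the hypothesis of Theorem 1 can fail, and then modifies the algorithm so that no such hypothesis is needed.

### A. Limitation of the Original Algorithm

**Proposition 1:** *There is a one-slot instance satisfying the assumptions of Section II on which, for all $\varepsilon,\varepsilon'>0$, every minimizer of $\mathbf{P_2^{(1)}}$ violates (1c).*

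*Proof:* Take one tier-1 cloud, whose index we omit, with workload $2$ and links to two tier-2 clouds. Let $C_1=C_2=1$ and $B_1=B_2=2$. All prices are $1$, except that link 2 has operating price $5$. The decision $x=y=s=(1,1)$ is feasible for $\mathbf{P_1}$. Minimizers of $\mathbf{P_2^{(1)}}$ exist because $F_1$ is coercive.

Suppose that a minimizer satisfies (1c). Then $x=s=(1,1)$ and $1\le y_1,y_2\le2$. By (4), cloud 1 and link 1 each have marginal price at most $2$, while link 2 has marginal price at least $5$.

Add $1$ to $x_1,y_1,s_1$ and subtract $1$ from $y_2,s_2$. Constraints (1a) and (1b) still hold. So do (3a), which reads $x_1,x_2\ge1$, and (3b), which reads $y_1,y_2\ge0$. The total price changes by at most $2+2-5<0$, contradicting (5). □

Constraint (3a) forces resources to be reserved at cloud 2, but does not force any workload to be sent there. The proof of [1, Lemma 1] lowers an excessive variable without checking that the other constraints survive.

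### B. A Capacitated Algorithm

The *capacitated algorithm* minimizes $F_t$ subject to (1a)–(1c) in each slot. Let $\bar C=\max_iC_i$, $\bar B=\max_{ij}B_{ij}$, and $U=\max\{\bar C,\bar B\}$. Put $\kappa=m(1+m\bar C)$ if $m\ge2$, and $\kappa=1$ if $m=1$.

**Theorem 2:** *Under the assumptions of Section II, the capacitated algorithm with $\varepsilon=\varepsilon'=1/(2\kappa)$ always outputs a solution to $\mathbf{P_1}$, and its competitive ratio is at most*

$$1+\tfrac32\ln(1+2\kappa U)\le1+m(\bar C+\bar B).$$

*The right-hand side is at most $r$, whatever positive parameters are used to define $r$.*

*Proof:* Feasibility holds by construction. The feasible region is convex and contains the offline decision, so (5), now over this region, holds together with (6) and (7). Only (8) needs a replacement.

First, $g_t\ge0$. If $u_{et}<U_e$, this load can be raised on its own, and (5) gives $g_{et}\ge0$. If $u_{et}=U_e$, then $\phi_{et}=1$ and (4) gives the same conclusion.

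Next, call $s\ge0$ a *routing* if $\sum_is_{ij}=\lambda_{jt}$, $\sum_js_{ij}\le C_i$, and $s_{ij}\le B_{ij}$ for all indices. Let $\ell(s)$ be the load vector of the feasible decision $x=y=s$. The routings form a capacitated transportation polytope with integer data, and the vertices of such a polytope are integral [3].

Lower the $s$-variables of the online decision until they form a routing $s$. Then $\ell(s)\le u_t$, so (5) and $g_t\ge0$ imply $\langle g_t,\ell(s)\rangle=G_t$. In particular, $\ell_e(s)=u_{et}$ whenever $g_{et}>0$. Write $s$ as a convex combination of integral routings with positive weights. By (5), each of them has total price at least $G_t$, and hence exactly $G_t$.

If $e\in E_t^+$ and $g_{et}>0$, then $\ell_e(s)>0$. One of the integral routings therefore puts load at least $1$ on $e$, and so $g_{et}\le G_t$. At most $\sum_j\lambda_{jt}\le m\bar C$ tier-1 clouds have positive workload, so $\ell(s)$ has at most $m+m^2\bar C$ positive entries. Thus

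$$\sum\nolimits_{e\in E_t^+}g_{et}\le\kappa\,G_t$$

when $m\ge2$. When $m=1$, the routing $s$ is itself integral, and the same inequality follows from $\langle g_t,\ell(s)\rangle=G_t$. The first inequality of (7) now gives

$$R_t\le\Big(\max_e\eta_e\Big)(G_t+\varepsilon\kappa G_t)=\tfrac32\ln(1+2\kappa U)\,G_t,$$

and (6) yields the stated ratio.

It remains to compare the bounds. Let $q=m(\bar C+\bar B)$, an integer that is at least $2$. Since $(z+\varepsilon)\ln(1+z/\varepsilon)\ge z$ for all $z,\varepsilon>0$, we always have $r\ge1+q$.

If $m\ge2$, then $1+m\bar C\le q-1$ and $mU\le q-2$. If $m=1$, then $\kappa U\le q-1$. In both cases,

$$1+2\kappa U\le f(q):=\max\{3,\;1+2(q-1)(q-2)\}.$$

For $q=2,3,4,5$, the values $f(q)=3,5,13,25$ are below $\exp(2q/3)$. For $q\ge5$, we have $f(q+1)/f(q)\le q/(q-2)<\exp(2/3)$. Hence $\frac32\ln f(q)\le q$ for all integers $q\ge2$. □

*Remarks:* The parameters cannot be left arbitrary once (1c) is imposed. Take $14$ tier-1 clouds of unit workload, each linked to two tier-2 clouds, with $C_1=13$, $C_2=1$, and all $B_{ij}=7$. The links to cloud 2 must carry total load at least $1$. Give them reconfiguration price $1$, split them into two halves of seven, and let $\delta=\ln(1+1/(7\varepsilon'))/\ln(1+7/\varepsilon')$. Charge operating price $2\delta$ on one half in odd slots and on the other half in even slots. All other prices are zero.

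Putting load $1/7$ on each link of the currently free half gives marginal price $\delta$ on that half and at least $\delta$ on the other. By strict convexity in these loads, this is what the capacitated algorithm does, so it pays $1$ per slot. Using one fixed link to cloud 2 costs at most $1+\delta(T+1)$ in total. The competitive ratio is therefore at least $1/\delta$. As $\varepsilon,\varepsilon'\to\infty$, this tends to $49$, whereas $r$ tends to $41$.

## V. Related Work

**Primal-Dual Analyses:** Buchbinder *et al.* [2] introduced the shifted-entropy method for online covering with service costs and analyzed it by dual fitting. Jiao *et al.* [1] adapted it to tiered clouds, and the model, the algorithm of Section III, and the ratio $r$ are theirs. Wang *et al.* [4] applied regularization to edge clouds with mobile users, and Shi *et al.* [5] combined it with look-ahead. Bhattacharya *et al.* [6] fitted duals to entropic projections under both packing and covering constraints.

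**Potential-Function Analyses:** Bubeck *et al.* [7] analyzed mirror descent for metrical task systems by comparing it directly with an offline path. Buchbinder *et al.* [8] gave discrete-time analyses of Bregman projections for set cover, paging, and the $k$-server problem. Both works avoid a dual of the offline program, and both use the multipliers of the online dynamics in their movement bounds for tree metrics.

Several of our ingredients come from these works. The comparison with $OPT$ in Step 2 is a discrete form of the standard mirror-descent argument [7, Lemma 2.2], and $w_e\psi_{e,t-1}$ is the quantity used as a dual variable in [1]. The first inequality of (6) and the concavity estimate behind (7) also appear in [1], and the latter is the "poor-man's Pinsker" inequality of [8]. Comparing with an auxiliary point to control the shift has a precedent in [7, Lemma 2.3].

The step we have not seen in earlier analyses is the perturbation proving (8). It replaces the multiplier arguments (14d)–(14g) and (15d)–(15g) of [1], which are what require the KKT system there. Because it charges a cloud and all its links together, it also turns $C(\varepsilon)+B(\varepsilon')$ into a maximum. We are not aware of an earlier report of the failure in Proposition 1.

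## VI. Conclusion

For nonnegative prices and integer workloads and capacities, the cost guarantee of [1] on feasible runs follows from one first-order inequality, two telescoping sums, and one perturbation. The accompanying feasibility guarantee is false for the algorithm as published. Imposing the capacities and fixing the shifts appropriately restores it, with a logarithmic competitive ratio no larger than the one originally claimed.
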